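# A POLYNOMIAL ALGORITHM WITH SUBQUADRATIC STORAGE FOR NONSMOOTH CONVEX MINIMIZATION TO ANY INVERSE POLYNOMIAL ACCURACY

Claude

*Autonomous unpublished manuscript*

A randomized algorithm is given which, for any fixed $K$ and all large $n$, minimizes a convex function of $n$ variables to accuracy $n^{-K}$ with $n^C$ exact function evaluations and $n^{3/2+o(1)}$ bits of storage. The exponent $C$ does not depend on $K$. The function need only be bounded by 1 on a convex feasible set that lies in the unit ball and contains a known ball of radius $n^{-K}$.

*Key words:* Nonsmooth Optimization, Bundle Methods, Variable Metric, Oracle Complexity, Limited Storage.

## 1. Introduction

Our problem is to minimize a convex function $f$ over a convex set $S=\{x\in\mathbf R^n: h(x)\le 0\}$. An oracle reports whether a given point is feasible and, if it is, the value of $f$ there. Only the sign of $h$ is used, so its scaling plays no role.

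Mifflin's algorithm [15] keeps a bundle of generalized gradients and an $n\times n$ matrix, and his paper asks how the matrix should be built from gradient differences and how the bundle may be reduced. Woodworth and Srebro [20] put the underlying question in quantitative form: how many oracle calls are needed by a method that cannot store $n^2$ numbers?

As in [20], an algorithm has *storage* $M$ if it keeps at most $M$ bits from one oracle call to the next. Computation between calls is unrestricted. We allow a read-only tape of random bits that is independent of the problem. The Appendix shows that the tape can be replaced by a stored seed.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $K\ge1$ and every $n\ge n_0(K)$ there is a randomized algorithm that makes at most $n^C$ oracle calls and has storage $n^{3/2}(\log n)^{O_K(1)}$. If $S$ lies in the unit ball and contains the ball of radius $n^{-K}$ about the origin, and $|f|\le1$ on $S$, then with probability at least $1-1/n$ the algorithm returns $x\in S$ with $f(x)\le\inf_S f+n^{-K}$.*

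This covers the standard class of 1-Lipschitz convex functions on the unit ball. Letting $K$ grow slowly gives an accuracy $\epsilon_n$, smaller than every power of $1/n$, that is attained with $n^C$ calls and storage $n^{3/2+o(1)}$.

For accuracy $n^{-K}$, cutting plane methods use at least $n^2$ bits, and the subgradient method uses $n^{2K}$ calls [20]. The recursive method of Blanchard, Zhang and Jaillet [4] reaches storage $n^{2-\delta}$ with a bound on the number of calls that is exponential in $n^\delta$. To our knowledge, no earlier method for this class combines storage $n^{2-\delta}$ with an exponent independent of $K$. The known lower bounds for minimization are fixed powers of $n$, up to logarithms [3, 6, 13, 14].

For feasibility problems with separation oracles that may change during the run, Blanchard [2] proved that the exponent must grow linearly with $K$. This holds for deterministic methods with storage $n^{2-\delta}$ and for randomized methods with storage $n^{5/4-\delta}$; see also [21]. Theorem 1 shows that for randomized minimization with storage $n^{3/2+\delta}$ the exponent need not grow at all.

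The constant $C$ is very large, and the method is not proposed for computation. It relies on repeated calls giving the same answer. We do not obtain a bound polynomial in $n$ and $\log(1/\epsilon)$ for all $\epsilon$, nor a deterministic method, nor linear storage.

To motivate the method, suppose first that $f$ is quadratic. Its Hessian need not be stored, because any entry can be recovered by differencing at one stored point. For general convex $f$ this fails for two reasons. The curvature may be concentrated on kinks. Also, the gradient may be irregular at every scale, so that differences along badly scaled coordinate directions lose the small curvatures.

We remove the kinks by a Moreau envelope along about $\sqrt n$ random directions. We then collect a large bundle of gradient differences, each described by a few indices. This bundle defines a metric in which gradient differences are nearly linear, and differencing in that metric recovers the remaining curvature.

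The following conventions are used throughout. The number $K$ is fixed and $n$ is large. Constants in $O(\cdot)$ may depend on $K$, and $\tilde O$ hides a factor $(\log n)^{O(1)}$. A quantity is

- *polynomial* if it is at most $n^c$ with $c$ **independent of $K$**;
- *moderate* if it lies between $n^{-O(1)}$ and $n^{O(1)}$;
- *negligible* if it has a bound, depending only on $n$ and $K$, that is smaller than every power of $1/n$.

Numbers are kept to $\tilde O(1)$ bits, so rounding errors are negligible. We write $|\cdot|$ for the Euclidean or operator norm, $|x|_G^2=\langle x,Gx\rangle$, and $\preceq$ for the semidefinite order. We put
$$\Delta_vg(x)=g(x+v)-g(x),\qquad \langle g\rangle_\Sigma(x)=\mathbf E\,g(x+\delta),\quad \delta\sim\mathcal N(0,\Sigma),$$
and $\lambda=\lceil\log^3n\rceil$, $r=\lceil\sqrt n\rceil$. Standard subroutines (A)–(C) and facts (D) on Gaussian matrices are collected in the Appendix.

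## 2. The algorithm

**Definition.** A positive definite matrix $G$ has *distortion* at most $\kappa$ for a norm $\|\cdot\|$ if, after a known rescaling, $\|x\|\le|x|_G\le\kappa\|x\|$ for all $x$. A matrix is *available* if a subroutine returns any requested entry, always with the same value, in polynomially many oracle calls.

By (A), we can work in coordinates in which an available matrix is the identity. This costs a polynomial factor in calls and $\tilde O(n)$ bits.

Let $E=\{(x,t):x\in S,\ f(x)\le t\le3\}$. One call decides membership in $E$. From now on $n$ denotes the dimension of $E$, and we minimize the last original coordinate $x_n$ over $E$.

The algorithm is a method of centers (compare [19]). It maintains a level $t$ and an interior point $\bar x$ of $E_t=\{x\in E:x_n\le t\}$, initially $t=3$ and $\bar x=(0,2)$. Let $\gamma$ be the gauge of $E_t-\bar x$, and let
$$\|u\|=\max[\gamma(u),\gamma(-u)],$$
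with unit ball $D$. Both functions are evaluated by a two-point line search, that is, by bisection between a point inside $E_t$ and a point outside. The algorithm also holds a *record*, from which a matrix of distortion at most $n^{47}$ for this norm is available.

*Step 1.* Apply Lemma 1 six times to obtain an available matrix $G$ of distortion at most $n^3$. Use coordinates in which $G=I$.

*Step 2.* Build a new record for the current norm by Theorem 2.

*Step 3.* Using (C), minimize $\gamma$ to accuracy $n^{-6}$ on each facet of $[-1,1]^n$.

(a) If a point $z$ with value at most $n^{-5}$ is found, put $u=n^5z/2$ and replace $\bar x$ by $\bar x+u/(4n)$.

(b) Otherwise let $s=t-\bar x_n$. Stop if $s\le n^{-K-6}$, and if not replace $t$ by $t-s/n$.

*Step 4.* Erase the old record and go to Step 1.

## 3. Remarks on the algorithm

**Lemma 1.** *From an available matrix of distortion $\kappa\le n^{47}$ one obtains, with negligible probability of failure and $\tilde O(n)$ further bits, an available matrix of distortion at most $3n\sqrt\kappa$.*

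**Proof.** Take the given matrix to be $I$. Let
$$e(x)=\min_y\left[\sqrt\kappa\|y\|+\tfrac12|x-y|^2\right],$$
with minimizer $y(x)$. Then $\nabla e(x)=x-y(x)$ has dual norm at most $\sqrt\kappa$, and $\|y(x)\|\le|x|^2/(2\sqrt\kappa)$. For standard normal $\zeta$, the matrix
$$Y=\mathbf E[\nabla e(\zeta)\zeta^T]=\mathbf E[e(\zeta)(\zeta\zeta^T-I)]$$
is symmetric. Hence
$$|Yx|=|\mathbf E\,\zeta\langle\nabla e(\zeta),x\rangle|\le\sqrt\kappa\|x\|,\qquad \|x-Yx\|=\|\mathbf E\,y(\zeta)\langle\zeta,x\rangle\|\le n|x|/\sqrt\kappa .$$
A polynomial sample from a fixed part of the tape, with $e$ evaluated by (C), gives an available $\hat Y$ with $|\hat Y-Y|\le\kappa^{-1/2}$. The form $2|\hat Yx|^2+2(n+1)^2|x|^2/\kappa$ then lies between $\|x\|^2$ and $4n^2\kappa\|x\|^2$. ∎

Each use of Lemma 1 multiplies the cost of an entry by a polynomial. The next result, proved in Sections 4–6, keeps these factors from accumulating.

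**Theorem 2.** *Let $\|\cdot\|$ be a norm within moderate factors of the Euclidean norm, which can be evaluated reproducibly to any $\tilde O(1)$ number of bits. Let $G$ have distortion at most $n^3$. With polynomially many evaluations of the norm and of entries of $G$, storage $\tilde O(n^{3/2})$, and negligible probability of failure, one can compute a record of $\tilde O(n^{3/2})$ bits that defines a matrix of distortion at most $n^{40}$. Each entry of this matrix is recovered from the record, in the same storage, with polynomially many evaluations of the norm and **no access to $G$**.*

A record includes the pair $(\bar x,t)$ for which it was built.

**Lemma 2.** *If the subroutines succeed, then $D$ always contains a ball of moderate radius, and consecutive unit balls satisfy $\frac12D\subset D'\subset n^6D$. The algorithm stops after polynomially many iterations with $\bar x_n\le\inf_Ex_n+n^{-K}$.*

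**Proof.** In case (a), $\bar x+u\in E_t$ and $n^2/2\le\|u\|\le n^6$. By convexity,
$$D'\supset\left(1-\tfrac1{2n}\right)D+\tfrac1{4n}[-u,u].$$
Adding a segment $[-w,w]$ to a unit ball multiplies its volume by at least $1+\|w\|$. So the volume at least doubles and $D'\supset(1-1/n)D$, even after rounding $\bar x$. The old center is a convex combination of the new center, with weight at least $n^{-5}$, and $\bar x-u/\|u\|$. Therefore $D'\subset n^6D$. A run of such steps that starts with moderate inradius has length $O(n\log n)$ and keeps the inradius moderate.

In case (b), $\gamma\ge n^{-5}/2$ on the boundary of the cube, so $E_t-\bar x\subset n^6D$. Since $|u_n|\le s$ on $D$, we get $\bar x_n-\inf_E x_n\le n^6s$. This justifies stopping.

If the algorithm does not stop, then $t-\inf_E x_n>n^{-K-6}$. Shrinking $E$ toward a minimizer in its closure shows that $E_t$, and hence $D$, contains a ball whose radius is moderate independently of earlier iterations. The step gives $(1-1/n)D\subset D'\subset D$ and multiplies $t-\inf_E x_n$ by at most $1-n^{-7}/2$. Thus there are $O(n^7\log n)$ such steps. ∎

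**Proof of Theorem 1 from Theorem 2.** Let $\rho$ be the known inradius at the start. The first of the norms $\max[\|x\|,2^{-j}|x|/\rho]$, $j=0,1,\dots$, is Euclidean, and after $O(\log n)$ values of $j$ they equal $\|x\|$. Applying Steps 1, 2 and 4 to them in turn gives the initial record.

By Lemma 2, each new record has distortion at most $n^{47}$ for the next norm. Since the cost of using a record does not depend on its predecessor, every iteration has polynomial cost. At most two records are held at once, and the total probability of failure is negligible. A run that exceeds the stated bounds is aborted. ∎

## 4. Smoothing and the choice of base points

For the proof of Theorem 2 we use coordinates in which $G=I$, so that
$$n^{-3}|x|\le\|x\|\le|x|.$$
Stored vectors are always converted to the original coordinates.

Let $\Sigma_0$ be a covariance that is a multiple of the identity in the *original* coordinates and satisfies $\sigma^2I\preceq\Sigma_0\preceq n^{-2}I$, with $\sigma$ moderate. Samples of $\mathcal N(0,\Sigma_0)$ can be read from the tape without $G$. Put
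$$\bar s=\sigma n^{-40},\qquad \tau=\sigma^2\bar s/n^2 .$$

Let $\psi$ be the convolution of the norm with a Gaussian of standard deviation $e^{-\log^2n}$. It differs negligibly from the norm, $|\nabla\psi|\le1$, and $0\prec\nabla^2\psi\preceq e^{\log^2n}I$. Store an $n\times k$ matrix $W$ with independent $\mathcal N(0,1/n)$ entries, where $k=\lambda r$, and define
$$F(y)=\min_{c\in\mathbf R^k}\left[\psi(y+Wc)+\tfrac12|c|^2\right].$$
Applying (B), with the norm in place of $\psi$, evaluates $F$ with negligible error and without $G$.

Let $\pi$ be the probability density proportional to $e^{-\|y\|}$, and let $Z=\{y:|\nabla^2F(y)|>11n\}$.

**Lemma 3.** *With probability $1-o(1)$, $|W|\le3$ and $\pi(Z)\le e^{-k/100}$.*

**Proof.** By (D) we may restrict to $|W|\le3$. The minimizing point $z=y+Wc$ satisfies $y=z+WW^T\nabla\psi(z)$. This is a smooth bijection between $z$ and $y$, and $\pi(y)\le e^9\pi(z)$. With $H=\nabla^2\psi(z)$, its Jacobian is $\det(I+W^THW)\le\det(I+9H)$, and
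$$\nabla^2F(y)=(H^{-1}+WW^T)^{-1}.$$
Similarly, the substitution $z\mapsto z+27\nabla\psi(z)$ gives
$$\int\pi(z)\det(I+27H)\,dz\le e^{27}.\tag{1}$$

If $H$ has at least $k/2$ eigenvalues greater than 1, then $\det(I+9H)\le2^{-k/2}\det(I+27H)$. Such points contribute $O(2^{-k/2})$ to $\pi(Z)$.

At any other $z$, let $V$ be the span of the eigenvectors with eigenvalues greater than 1. It does not depend on $W$. By (D), $|W^Tv|\ge|v|/\sqrt n$ on $V$ except with probability $2e^{-k/50}$. When this holds, write $x=v+v'$ with $v\in V$ and $v'\perp V$. Then $|v|\le\sqrt n(|W^Tx|+3|v'|)$, and so
$$|x|^2\le11n(|W^Tx|^2+|v'|^2)\le11n\langle x,(H^{-1}+WW^T)x\rangle .$$
Thus $y\notin Z$. By (1), $\mathbf E[\pi(Z);\,|W|\le3]=O(e^{-k/50})$, and Markov's inequality completes the proof. ∎

Fix such a $W$. Then $|F(y)-\|y\||\le5$ and $\nabla^2F\preceq e^{\log^2n}I$ everywhere.

**Lemma 4.** *Let $U$ have $r$ orthonormal columns. With probability at least $1-3/n$ one can find $y$ such that $\mathcal N(y,\Sigma_0)$ gives $Z$ measure at most $e^{-\sqrt n}$ and*
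$$U^T\langle\nabla^2F\rangle_{\Sigma_0}(y)\,U\succeq n^{-12}I .$$

**Proof.** By (C), draw $x$ within total variation $1/n$ of $\pi$; we treat it as drawn from $\pi$. Draw $v_1,\dots,v_N$ from $\mathcal N(0,\Sigma_0)$, where $N=n^{32}$, and draw $\xi$ uniformly from $[-n^{-5},n^{-5}]^r$. Let
$$\phi(c)=\frac1N\sum_lF(x+Uc+v_l)+\tfrac12n^{-12}|c|^2 .$$
Let $c(\xi)$ minimize $\phi(c)-\langle\xi,c\rangle$, and put $y=x+Uc(\xi)$.

Outside a negligible event, $\|x\|\le2n$ and all $|v_l|\le1$. Comparison with $c=0$ gives $\|y\|\le\|x\|+12+|\xi||c(\xi)|$, while $|c(\xi)|\le n^3(\|x\|+\|y\|)$. Hence
$$|c(\xi)|\le5n^4,\qquad\|y\|\le\|x\|+13 .$$
The Jacobian matrix of $c(\xi)$ is $(\nabla^2\phi)^{-1}$. Integrating $\partial c_i/\partial\xi_i$ with respect to $\xi_i$ shows that its expected trace is at most $5rn^9$. So $\nabla^2\phi(c(\xi))\succeq n^{-11}I$ with probability at least $1-1/n$.

Call $c$ *exceptional* if $y=x+Uc$ satisfies $\|y\|\le\|x\|+13$ and one of the following holds:

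(i) $\mathcal N(y,\Sigma_0)$ gives $Z$ measure greater than $e^{-3\sqrt n}$;

(ii) some $y+v_l$ lies in $Z$;

(iii) the average of $1_{Z^c}U^T\nabla^2F\,U$ over the points $y+v_l$ differs from its expectation by more than $n^{-12}$.

We have $\pi(x)\le e^{13}\pi(y)$ for such $y$, and $\langle\pi\rangle_{\Sigma_0}\le2\pi$. By the Markov and Hoeffding inequalities, a fixed $c$ is exceptional with probability at most
$$2e^{13}(e^{3\sqrt n}+N)\pi(Z)+e^{-n}\le e^{-k/200}.$$
Given $x$ and the $v_l$, the density of $c(\xi)$ is at most $n^{5r}\sup\det\nabla^2\phi=e^{O(r\log^2n)}$. Integrating over $|c|\le5n^4$ shows that $c(\xi)$ is exceptional with negligible probability.

The conclusions now hold for the exact $y$, with $e^{-3\sqrt n}$ and $2n^{-12}$ in place of the stated bounds. By strong convexity, (B) computes $y$ with negligible error. This changes the averaged Hessian negligibly and, by the Cauchy–Schwarz inequality, preserves the stated bound for $Z$. ∎

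Let $\mu$ be the density of any mixture of Gaussians $\mathcal N(y,\Sigma_0)$ with $\mu(Z)\le e^{-\sqrt n}$. Call $v$ *short* if $|v|\le\sigma/n^2$. For short $v$, the Gaussian density ratio shows that
$$\int(\mu(x-v)-2\mu(x))_+\,dx\quad\text{is negligible,}\tag{2}$$
and that the translate of $\mu$ gives $Z$ measure at most $2e^{-\sqrt n/2}$. Integrating the Hessian along a segment, we find that for $z\sim\mu$, outside a negligible event,
$$|\Delta_v\nabla F(z)|\le22n|v|,\qquad|\Delta_vF(z)-\langle\nabla F(z),v\rangle|\le11n|v|^2.\tag{3}$$
In particular, finite differences with step $e^{-(\log^2n)/2}$ give $\nabla F(z)$ with negligible error.

Let $\tilde A(z)$ be the matrix with rows $10\,\Delta_{\bar se_i/10}\nabla F(z)/\bar s$. Translation by a vector of length at most $\bar s$ changes $\mu$ by at most $n^{-40}$ in total variation. So by (3) and Hoeffding's inequality, for independent $z_l\sim\mu$ and outside a negligible event,
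$$\Big|\,n^{-64}\sum_{l\le n^{64}}\tilde A(z_l)-\mathbf E_\mu\nabla^2F\,\Big|\le n^{-28}.\tag{4}$$

**Lemma 5.** *With probability $1-o(1)$ one can find points $y_1,\dots,y_{12r}$ and a form $R_0\preceq9nI$, given by $r$ stored vectors, such that the uniform mixture $\mu$ of the $\mathcal N(y_i,\Sigma_0)$ satisfies $\mu(Z)\le e^{-\sqrt n}$ and*
$$A+R_0\succeq n^{-27}I,\qquad\text{where }A=\mathbf E_\mu\nabla^2F .$$

**Proof.** Put $A_i=\langle\nabla^2F\rangle_{\Sigma_0}(y_i)$ and $T_i=n^{-20}I+\sum_{l<i}A_l$. By (4), a symmetric $\hat T_i$ within a factor 2 of $T_i$ is available from $G$ and the stored points. Let $L^T\hat T_iL=I$, let $\Xi$ be an $n\times r$ standard Gaussian matrix, and obtain $y_i$ from Lemma 4 with $U$ an orthonormal basis of the range of $L\Xi$.

Suppose that $T_i$ has at least $r$ eigenvalues not exceeding $2n^{-20}$. By (D), with probability at least $1-1/n$, for all $c$,
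$$|L\Xi c|\ge\tfrac12n^8|c|,\qquad|L\Xi c|_{T_i}^2\le18n|c|^2 .$$
Then $U^TT_iU\preceq n^{-14}I$. So $T_i^{-1}A_i$ has $r$ eigenvalues at least $n^2$, and $\det T_{i+1}\ge n^{2r}\det T_i$. Since $n^{-20}I\preceq T_i\preceq n^2I$, this happens at most $11r$ times.

Consequently the eigenvectors of $A$ with eigenvalues at most $n^{-21}$ span a space $V$ of dimension less than $r$. Take $R_0=\Xi\Xi^T$ with a fresh $\Xi$. For $x=v+v'$ with $v\in V$ and $v'\perp V$, we have $|v'|^2\le n^{21}|x|_A^2$. By (D), $|v|\le n^2(|\Xi^Tx|+3\sqrt n|v'|)$. These inequalities give the result. ∎

From now on $\mu$ and $A$ are those of Lemma 5.

## 5. The bundle procedure

Fix $|w|\le n$ and $\tau/2\le s\le\bar s$, and let $\chi=\Delta_{sw}F/s$. We seek a form $Q$, built from gradients of $\chi$, such that $\chi$ varies little along vectors that are small for $Q$. Gradients at random points do not suffice, because the variation may occur on a set of very small measure.

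**Lemma 6.** *With polynomially many calls one can compute $\tilde O(n)$ bits that define a form $Q$ with $\sigma^2I\preceq Q\preceq\tilde O(n^7)I$. Given $W$ and the $y_i$, this form is available without $G$. With probability $1-O(1/\lambda)$, every $v$ with $|v|_Q\le\tau$ satisfies*
$$\mu\{z:|\Delta_v\chi(z)|>n\tau\}\le n^{-76}.\tag{5}$$

We describe the procedure and then prove four lemmas that establish this result.

Initially $Q=\sigma^2\Sigma_0^{-1}$. The form only increases, and $\Gamma$ denotes the current value of $Q^{-1}$. Choose a constant $J$ with $n^{J-1}\ge\lambda n^5/\sigma^2$. Put $B=\lceil n^{1/J}\rceil$ and $p=n^{-80}$, and for $j=1,\dots,J$ define scales, thresholds and probabilities by
$$\tau_1=\lambda\tau,\quad\tau_{j+1}=\tau_j/B^J;\qquad\eta_J=\lambda\tau_J,\quad\eta_j=\lambda^3B^J\eta_{j+1};$$
$$p_J=p,\qquad p_j=\lambda^3(Bp_{j+1}+np).$$
Then $n\le B^J\le2n$, $7\eta_1\le n\tau$ and $p_j\le n^{-77}$. All Gaussian displacements at these scales are short outside negligible events.

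Let $I_u^\eta(x)$ be the indicator of $|\Delta_u\chi(x)|>\eta$, and let $N_\Sigma^\eta(x)$ be its mean for $u\sim\mathcal N(0,\Sigma)$. For $\Gamma_*\succeq\Gamma'$, call $x$ *$j$-flat for $(\Gamma_*,\Gamma')$* if
$$\big\langle N^{\eta_j}_{\tau_j^2\Gamma'}\big\rangle_{\lambda^2\tau_j^2\Gamma_*}(x)\le p_j.\tag{6}$$
The corresponding *test* samples $n^{81}$ of these differences. It is passed if at most a fraction $2p_j$ of the computed values exceed $2\eta_j$ in size. Apart from negligible probabilities, a flat point passes, and a point that violates (6) with $3\eta_j,3p_j$ in place of $\eta_j,p_j$ fails.

Test points are rounded to a grid of negligible mesh, relative to which arithmetic errors are in turn negligible. Since the points are Gaussian, arithmetic errors affect the outcome with negligible probability.

A *sampler* $\nu$ is a random procedure that returns a point or nothing. We also write $\nu$ for the resulting measure.

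**Cover$(j,\nu,\Sigma)$.** Let $\Gamma_*$ be the current $\Gamma$. Perform $2\lceil\log_2(1/p)\rceil$ rounds. In each round call Flatten$(j,\nu',\Gamma_*)$, where $\nu'$ is the following sampler. Draw $x$ from $\nu$, then draw up to $n^{81}$ candidates from $\mathcal N(x,\Sigma)$. Return the first candidate that fails the level $j$ test for $(\Gamma_*,\Gamma')$ for every matrix $\Gamma'$ left by an earlier round of this call.

**Flatten$(j,\nu,\Gamma_*)$.** If $j<J$, call Cover$(j+1,\nu,\lambda^2\tau_j^2\Gamma_*)$ a total of $J+1$ times in succession. If $j=J$, run the stored version of $\nu$, defined below, $n\lambda$ times. At each point returned compute $g\approx\nabla\chi$, and add $gg^T$ to $Q$ unless $|g|>n^3$.

The procedure is started by one call of Cover at level 1, with candidates drawn from $\mu$.

A sampler at level $J$ selects a point drawn from $\mu$ and then selects $J-1$ Gaussian displacements. Its *stored version* replaces each displacement with law $\mathcal N(0,\Sigma)$ by $Xc$. Here $c$ is a uniform unit vector from the tape, and $X$ has $\lambda^6$ independent $\mathcal N(0,\Sigma)$ columns. One matrix $X$ is drawn and stored for each stage, and serves all $n\lambda$ runs.

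Each returned point is therefore described by $J$ tape positions and is recovered without repeating any test. Flatten is called $\tilde O(1)$ times, and the costs of the stages of a sampler add. This proves the assertions of Lemma 6 about cost, storage, availability and size.

For the remaining assertion, condition on the history of the procedure and let $x\sim\mu$ be independent of it. For functions of $x$ and of auxiliary Gaussian vectors, bounded by moderate numbers, write $g\lesssim g'$ if $\mathbf E(g-g')_+$ is negligible. Such relations can be added a moderate number of times and averaged over auxiliary vectors. By (2), they survive short translations of $x$, including translations that depend on those vectors. Also by (2), each sampler $\nu$ has density at most a moderate multiple of $\mu$, apart from negligible mass.

A *$\Theta$-step* is a centered Gaussian vector with covariance at most $\Theta$, or a fixed vector $u$ with $uu^T\preceq\Theta$.

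**Lemma 7.** *If $0\le g\le1$ and $u$ is a short $O(\lambda^{-2})\Sigma$-step, then $\langle g\rangle_\Sigma(x+u)\lesssim2\langle g\rangle_\Sigma(x)$. The same holds with $x$ and $x+u$ interchanged.*

**Proof.** Let $\phi=\log(\langle g\rangle_\Sigma+e^{-\log^2n})$. A function with values in $[0,1]$ and mean $m$ has covariance $O(m\sqrt{\log(e/m)})$ with any standard normal variable. Thus $|\nabla\phi|_\Sigma=O(\log n)$, which settles the case of fixed $u$.

For Gaussian $u$, the variable $\langle\nabla\phi(x),u\rangle$ is conditionally normal with standard deviation $O(\log^{-2}n)$. By (2), $\mathbf E(|\langle\nabla\phi(x+tu),u\rangle|-\frac14)_+$ is negligible, uniformly for $0\le t\le1$. Integration gives $|\Delta_u\phi(x)|\le\log2$ outside a negligible event. ∎

The next lemma is a version of the principle of Klartag and Regev [10] that a random subspace samples a fixed set accurately.

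**Lemma 8.** *The expected total variation distance between $\nu$ and the law of its stored version, given the matrices $X$, is $O(1/\lambda)$.*

**Proof.** We first show that if $g\ge0$ has a moderate upper bound and mean $m$ under $\mathcal N(0,\Sigma)$, then
$$\mathbf E_X|\mathbf E_c\,g(Xc)-m|\le O(1/\lambda)\,m+\text{negligible}.\tag{7}$$
We may assume $g\le1$ and $m\ge e^{-\log^2n}$. The vectors $Xc$ and $Xc'$ have correlation $\rho=\langle c,c'\rangle$. Gaussian hypercontractivity [16] gives
$$\mathbf E_X\,g(Xc)g(Xc')\le(\mathbf Eg^{1+|\rho|})^{2/(1+|\rho|)}\le m^2e^{2|\rho|\log^2n}.$$
Since $\rho$ is subgaussian at scale $\lambda^{-3}$, the variance of $\mathbf E_c\,g(Xc)$ is $O(m^2/\lambda^2)$. This proves (7).

Transition kernels do not increase total variation, so it suffices to replace one stage whose input is an unmodified sampler with density $\nu$. Let $b(y)$ be the probability of accepting the candidate $y$. Put
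$$m(x)=\langle b\rangle_\Sigma(x),\qquad\beta(m)=1-(1-m)^{n^{81}},\qquad a=\beta(m)/m\le n^{81}.$$
The output density is $b(y)\langle a\nu\rangle_\Sigma(y)$. For the stored version it is $b(y)\,\mathbf E_c(a_X\nu)(y-Xc)$, where $a_X$ is defined from $m_X(x)=\mathbf E_c\,b(x+Xc)$.

Concavity gives $|\beta(m_X)-\beta(m)|\le a|m_X-m|$. So replacing $a_X$ by $a$ changes the output in $L^1$ by at most $2\int\nu a|m_X-m|$. By (7), this has expectation $O(1/\lambda)$.

Finally, apply (7) for each $y$ to the function $\delta\mapsto(a\nu)(y-\delta)/\mu(y)$, and integrate against $b(y)\mu(y)\,dy$. By (2), this function can be truncated at a moderate level with negligible total error. ∎

For a completed call of Cover, let $b(x)$ be the probability that $x$ fails the tests for the matrices left by all of its rounds.

**Lemma 9.** *Suppose a call of Cover at level $j$ starts with $\Gamma_*$ and ends with $\Gamma$. Every $(\tau_j/\lambda)^2\Gamma$-step $u$ satisfies*
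$$\langle I_u^{7\eta_j}\rangle_{\lambda^2\tau_j^2\Gamma_*}(x)\lesssim15p_j+2b(x).$$

**Proof.** Let $\Gamma'$ be one of the matrices left by the rounds, and put $N=N^{3\eta_j}_{\tau_j^2\Gamma'}$. If $|\Delta_u\chi(z)|>7\eta_j$, some multiple of $\eta_j$ separates $\chi(z)$ from $\chi(z+u)$ with a margin of more than $3\eta_j$ on each side. Let $g$ be the indicator of the points at which $\chi$ is on the same side as at $z$. Then
$$\langle g\rangle_{\tau_j^2\Gamma'}(z)\ge1-N(z),\qquad\langle g\rangle_{\tau_j^2\Gamma'}(z+u)\le N(z+u).$$
As $|\chi|\le n$, only a moderate number of functions $g$ occur. Lemma 7 therefore gives $I_u^{7\eta_j}(z)\lesssim N(z)+2N(z+u)$.

Averaging and applying Lemma 7 again bounds the left side of the assertion by $5\langle N\rangle_{\lambda^2\tau_j^2\Gamma_*}(x)$. If $b(x)<\frac12$, this is at most $15p_j$ for one of the $O(\log n)$ choices of $\Gamma'$. If $b(x)\ge\frac12$, there is nothing to prove. ∎

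**Lemma 10.** *After Flatten$(j,\nu,\Gamma_*)$, the expected $\nu$-measure of the points that are not $j$-flat for $(\Gamma_*,\Gamma)$ is $O(1/\lambda)$. After Cover$(j,\nu,\Sigma)$, the expected $\nu$-measure of $\{x:\langle b\rangle_\Sigma(x)>p\}$ is $O(1/\lambda)$.*

**Proof.** We first show that the assertion for Flatten implies that for Cover at the same level. Let $m_t(x)$ be the probability that a candidate drawn about $x$ fails the tests of the first $t$ rounds. It is nonincreasing in $t$. If $m_t(x)>p$, the next sampler returns a point with probability at least $\frac12$. That point fails the new test with probability $m_{t+1}(x)/m_t(x)$. Hence
$$\mathbf E\,\nu\{x:m_t(x)>p,\ m_{t+1}(x)>m_t(x)/2\}=O(1/\lambda).$$
A point whose final value of $m_t$ exceeds $p$ belongs to this set in at least half of the rounds. Summing over the rounds proves the implication.

We now use downward induction on $j$. Let $j=J$. Given the matrices $X$, the $n\lambda$ vectors added and one further vector $g$ obtained in the same way are exchangeable, with missing vectors counted as zero. Their leverage scores sum to at most $n$, so (as in [7])
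$$\mathbf E\langle g,(Q+gg^T)^{-1}g\rangle\le1/\lambda .$$
Thus $|g|_\Gamma\le1$ except with probability $2/\lambda$. By (3) and Lemma 8, $|\nabla\chi(x)|_\Gamma\le2$ outside a set of expected $\nu$-measure $O(1/\lambda)$.

The displacements in (6) have length at most $n\tau_J/\sigma$ outside negligible events. By (3), linearizing $\chi$ at $x$ causes an error $O(n^3\tau_J^2/(\sigma^2\tau))$, which is at most $\tau_J$ by the choice of $J$. The linear term is normal with standard deviation at most $2\tau_J$. Since $\eta_J=\lambda\tau_J$, (6) follows outside a further set of negligible measure.

Now let $j<J$. Let the $i$th call of Cover start with $\Gamma_i$, end with $\Gamma_{i+1}$, and have failure function $b_i$, for $i=1,\dots,J+1$. Put
$$\Sigma_i=\lambda^2\tau_{j+1}^2\Gamma_i,\qquad b=\sum_ib_i,\qquad\eta=7\lambda^2\eta_{j+1},\qquad q=15\lambda^2p_{j+1}.$$
An *error of weight $\omega$* will mean $\omega$ times an average of terms $b(x+v)$, where each $v$ is a centered Gaussian vector with covariance $O(\tau_j^2)\Gamma_*$.

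Cutting a Gaussian $\Sigma_{i+1}$-step $v$ into $\lambda^2$ equal parts and applying Lemma 9 gives
$$\langle I_v^\eta\rangle_{\Sigma_i}\lesssim q+\text{an error of weight }2\lambda^2 .\tag{8}$$
By averaging over $v$, the same bound holds for $\langle N^\eta_{\Sigma_{i+1}}\rangle_{\Sigma_i}$.

Simply joining $B^J$ steps would multiply $q$ by $B^J$. We avoid this by a majority argument of the kind used in self-correction [5]. Let $u\sim\mathcal N(0,\tau_{j+1}^2\Gamma_{J+2})$ and put
$$v_i=B^{J+1-i}u,\qquad\theta_i=(3B)^{J+1-i}\eta,\qquad a_i=\langle I^{\theta_i}_{v_i}\rangle_{\Sigma_i}.$$
We claim that for $i=J+1,\dots,1$,
$$a_i\lesssim4Bq+\text{an error of weight }\omega_i,\qquad\omega_i=2\lambda^2(6B)^{J+1-i}.\tag{9}$$
For $i=J+1$ this follows from (8).

Assume (9) for $i+1$, and write $v=v_{i+1}$ and $N=N^\eta_{\Sigma_{i+1}}$. Suppose $|\Delta_v\chi(z)|>3\theta_{i+1}$. For every $\delta$, one of the three differences along the path $z,\ z+\delta,\ z+v+\delta,\ z+v$ exceeds its threshold, these being $\eta,\theta_{i+1},\eta$. Averaging over $\delta\sim\mathcal N(0,\Sigma_{i+1})$ gives $N(z)+a_{i+1}(z)+N(z+v)\ge1$. Therefore, for all $z$,
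$$I_v^{3\theta_{i+1}}(z)\le2N(z)+2N(z+v)+2\big(a_{i+1}(z)-\tfrac12\big)_+ .$$
Since $4Bq<\frac12$, only the error in (9) contributes to the last term. Add this inequality at $z,z+v,\dots,z+(B-1)v$ and average with covariance $\Sigma_i$. By (8), the result is $4Bq$ plus an error of weight at most $2B(4\lambda^2+\omega_{i+1})\le\omega_i$. This proves (9).

The vector $v_1$ has covariance $\tau_j^2\Gamma_{J+2}$, and $\theta_1\le\eta_j$. Put $\Sigma=\lambda^2\tau_j^2\Gamma_*$. For each translation $v$ in the error, two applications of Lemma 7 give
$$\langle b\rangle_{\Sigma-\Sigma_1}(x+v)\lesssim2\langle b\rangle_{\Sigma-\Sigma_1}(x)\lesssim4\langle b\rangle_\Sigma(x).$$
Average (9), for $i=1$, over $u$ and with covariance $\Sigma-\Sigma_1$. This yields
$$\big\langle N^{\eta_j}_{\tau_j^2\Gamma_{J+2}}\big\rangle_\Sigma\lesssim4Bq+4\omega_1\langle b\rangle_\Sigma .$$
By the assertion for Cover at level $j+1$, we have $\langle b\rangle_\Sigma\le(J+1)p$ outside a set of expected $\nu$-measure $O(1/\lambda)$. The right side is then at most $p_j/2$, and Markov's inequality completes the induction. ∎

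**Proof of Lemma 6.** The argument for Cover, applied to the initial call, gives $\mathbf E_\mu b\le p$ with probability $1-O(1/\lambda)$. A vector with $|v|_Q\le\tau$ is a $(\tau_1/\lambda)^2\Gamma$-step. Integrate the inequality of Lemma 9 against $\mu$ and use (2) to remove the Gaussian average. This gives $\mathbf E_\mu I_v^{7\eta_1}=O(p_1)$, which implies (5). ∎

## 6. Recovery of the metric

Consider the scales $s=\bar s,\bar s/2,\dots,s_0$, where $s_0$ is the first one not exceeding $\tau$. There are $O(\log n)$ of them. For standard normal $w$, let $Q(w)$ be the sum over these scales of the forms given by Lemma 6. (In the negligible event $|w|>n$, use the initial form.) With probability $1-o(1)$, (5) holds for $Q(w)$ at every scale.

Store $2\ell$ independent copies $Q_1,\dots,Q_{2\ell}$ of $Q(w)$, where $\ell=20r$, and put
$$R=(\ell+1)\sum_{i\le2\ell}Q_i .$$
This takes $\tilde O(n^{3/2})$ bits, and $\sigma^2I\preceq R\preceq n^{10}I$.

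The form $R$ need not dominate a fresh copy of $Q(w)$, but it usually dominates the part common to two fresh copies. Recall that the parallel sum $Q:Q'=(Q^{-1}+Q'^{-1})^{-1}$ of [1] satisfies
$$|v|^2_{Q:Q'}=\min\{|v_1|_Q^2+|v_2|_{Q'}^2:v_1+v_2=v\}.$$

**Lemma 11.** *For two further independent copies $Q,Q'$, we have $Q:Q'\preceq R$ with probability at least $1-1/200$.*

**Proof.** Let $T=\sum_{i\le\ell}Q_i$. By exchangeability, $\mathbf E\operatorname{tr}[(T+Q)^{-1}Q]=n/(\ell+1)$. Put
$$P_i=Q:Q_{\ell+i}\ \ (1\le i\le\ell),\qquad P_0=Q:Q',\qquad P=\sum_{i=0}^\ell P_i,\qquad V=(\ell+1)T+P .$$
Since $P\preceq(\ell+1)Q$, we have $\operatorname{tr}(V^{-1}P)\le\operatorname{tr}[(T+Q)^{-1}Q]$. The $P_i$ are exchangeable given $T$ and $Q$, so
$$\mathbf E\operatorname{tr}(V^{-1}P_0)\le n/(\ell+1)^2\le1/400 .$$
When this trace is at most $\frac12$, we have $P_0\preceq V-P_0\preceq R$, because $P_i\preceq Q_{\ell+i}$. ∎

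**Proof of Theorem 2.** Call a pair $(w,w')$ *good* if $|w|,|w'|\le n$ and, for every scale $s$ and every $v$ with $|v|_R\le\tau$,
$$\mu\{z:|\Delta_{sw}\Delta_{sw'}\Delta_vF(z)|>4sn\tau\}\le n^{-75}.$$
Suppose that $Q(w):Q(w')\preceq R$ and that both forms satisfy (5) at every scale. Write $v=v_1+v_2$ with $|v_1|_{Q(w)}\le\tau$ and $|v_2|_{Q(w')}\le\tau$. The triple difference is a signed sum of two short translates of $\Delta_{v_1}\Delta_{sw}F$ and two of $\Delta_{v_2}\Delta_{sw'}F$. By (2) and (5), the pair is good. Lemma 11 and Markov's inequality now show that, with probability at least $0.9$ over $R$, the good pairs have Gaussian measure at least $0.9$. Fix such an $R$.

Let $|w|\le1/10$. Translating either or both members of a standard Gaussian pair by $w$ changes its law by less than $0.06$ in total variation. So there are $w_1,w_2$ for which all four pairs in $\{w_1,w_1+w\}\times\{w_2,w_2+w\}$ are good. The operator $\Delta_{sw}$ is a translate of $\Delta_{s(w_i+w)}-\Delta_{sw_i}$. Hence, for each scale $s$ and each $|v|_R\le\tau$,
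$$|\Delta_{sw}^2\Delta_vF|\le16sn\tau$$
outside a set of $\mu$-measure $O(n^{-75})$.

We sum over the scales, as in the classical treatment of the Zygmund class, using
$$\frac{\Delta_{2sw}}{2s}-\frac{\Delta_{sw}}s=\frac{\Delta_{sw}^2}{2s}.$$
It follows that $\Delta_{\bar sw}\Delta_vF/\bar s$ and $\Delta_{s_0w}\Delta_vF/s_0$ differ by $O(n\tau\log n)$. By (3) and $|v|\le\tau/\sigma$, the first is within $\tau$ of $\langle\Delta_{\bar sw}\nabla F,v\rangle/\bar s$. The second is within $n\tau$ of $\langle\Delta_v\nabla F,w\rangle$. Taking $w=e_i/10$ for each $i$, we conclude that outside a set of $\mu$-measure $n^{-73}$,
$$\big|\Delta_v\nabla F(z)-\tilde A(z)v\big|_\infty\le n^2\tau.\tag{10}$$

Let $v_1,\dots,v_n$ be $\tau$ times an $R$-orthonormal basis, computed by (A) in the original coordinates. Read $n^{64}$ fresh points $z_l\sim\mu$ from the tape and the stored $y_i$. Define $M$ and $\hat G$ by
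$$Mv_j=n^{-64}\sum_l\Delta_{v_j}\nabla F(z_l),\qquad\hat G=\tfrac12(M+M^T)+n^{34}R+R_0 .$$
These are formulas for bilinear forms and do not involve $G$. An entry of $\hat G$ requires polynomially many values of $F$ and entries of $R$. An entry of $R$ requires polynomially many values of $F$. Thus $\hat G$ is available from the record alone.

With probability $1-o(1)$, (10) holds for all $z_l$ and $v_j$, and (4) holds as well. Then for every $x$,
$$|(M-A)x|\le n^{-28}|x|+n^3|x|_R ,$$
and so
$$|\langle x,(M-A)x\rangle|\le2n^{-28}|x|^2+n^{34}|x|_R^2 .$$
By Lemma 5 and the upper bounds on $A$, $R$ and $R_0$,
$$n^{-28}G\prec\hat G\prec n^{46}G .\tag{11}$$
Therefore $\hat G$ has distortion at most $n^{40}$.

One attempt succeeds with probability at least $\frac12$. Since $G$ is still available, (11) can be checked exactly from leading principal minors by (A). We make up to $\lambda$ attempts, abandoning any that exceeds its cost bounds, and keep the first that passes. The record consists of $W$, the $y_i$, $R_0$, the data of the $Q_i$ and tape positions, which is $\tilde O(n^{3/2})$ bits in all. This proves Theorem 2, and with it Theorem 1. ∎

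## Appendix

**(A) Linear algebra in linear storage** (compare [12]). Let an $n\times n$ matrix have integer entries of $\tilde O(1)$ bits, supplied on request. Modulo a prime larger than $n$ with $O(\log n)$ bits, the traces of its first $n$ powers are found by repeatedly multiplying single vectors by the matrix. Newton's identities then give the determinant. Combining $\tilde O(n)$ primes one at a time gives the exact determinant with polynomially many requests and $\tilde O(n)$ bits.

For positive definite $G$, Gram–Schmidt orthogonalization of the standard basis gives $L$ with $L^TGL=I$. Each entry of $L$ is a minor divided by the square root of a product of two leading minors. So entries of $L$, and of $L^{-1}=L^TG$, are obtained at the same cost.

**(B) Few variables.** Lee, Sidford and Vempala [11] minimize a convex function over a ball in $\mathbf R^k$ to relative accuracy $\epsilon$, with constant probability, from $k^2\log^{O(1)}(k/\epsilon)$ values of relative accuracy $(\epsilon/k)^{O(1)}$. It suffices to store these values, which takes $\tilde O(n)$ bits in our applications.

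We repeat the method $n^2$ times on a fixed part of the tape and keep the best result. By a union bound it then succeeds, except with negligible probability, simultaneously for all inputs described by $\tilde O(n^{3/2})$ bits.

**(C) Low accuracy.** Let $\phi$ be convex with polynomial Lipschitz constant. For standard normal $\zeta$, the vector $\zeta\,\Delta_{\delta\zeta}\phi(x)/\delta$ is an unbiased estimate of $\nabla\langle\phi\rangle_{\delta^2I}(x)$ with polynomial second moment. The projected stochastic gradient method therefore minimizes $\phi$ to inverse polynomial accuracy, over a ball or box of polynomial size, in polynomially many steps [17]. Repetition makes failure negligible.

The stochastic subgradient Langevin method [9, Section 4.1] uses the same estimates. If the density proportional to $e^{-\phi}$ has polynomial second moment, the law of a randomly chosen iterate is within inverse polynomial total variation distance of it after polynomially many steps. Both methods keep $O(1)$ vectors and tolerate negligible errors.

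**(D) Gaussian matrices** [8]. The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ except with probability $2e^{-t^2/2}$. The least singular value of an $r\times r$ standard Gaussian matrix is less than $t$ with probability at most $tr^{3/2}$.

**Removal of the tape.** The algorithm only asks whether points described by $\tilde O(n)$ bits belong to $E$. Classify problems by the answers at all such points and by the optimal value rounded to accuracy $n^{-K}$. There are at most $2^{2^{\tilde O(n)}}$ classes. By Hoeffding's inequality, some list of $2^{\tilde O(n)}$ tapes has failure rate at most $1/n$ on every class, for accuracy $2n^{-K}$. This is Newman's argument [18]. The list can be made part of the algorithm, which then stores only a random index into it. Replacing $K$ by $K+1$ restores the stated accuracy.
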